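\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\n}{^{(n)}}
\newcommand{\E}{{\rm E}}
\newcommand{\oP}{o_{\rm P}}
\newcommand{\OP}{O_{\rm P}}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\Co}{\mathsf C}
\newcommand{\So}{\mathsf S}
\newcommand{\pp}{\mathsf p}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{theor}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Uniformly optimal tests for circular reflective symmetry about an unknown centre: when they exist, and what is possible when they do not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the centre of symmetry is known, one test of circular reflective symmetry is optimal against $k$-sine-skewed alternatives for all base densities at once. We determine how much of this property survives when the centre is unknown. The base densities are assumed bounded away from zero, with mean resultant length bounded below and square root in a Sobolev ball of order $s>1$; the class contains von Mises densities in its interior. The skewness parameter satisfies $|\lambda|\le\Lambda_n\le1/2$. For $k=1$, the asymptotic power envelope can be attained uniformly if and only if $\Lambda_n=o(n^{-1/6}\wedge n^{-3/(4s+2)})$. It is then attained by an explicit randomized test whose size is exactly $\alpha$ under every reflectively symmetric law. For $k\ge2$, the same construction is uniformly optimal on a fixed neighbourhood of $\lambda=0$. We then find, for $k=1$ and all $\Lambda_n\ge n^{-1/2}$, the order of the smallest Hellinger distance from symmetry that can be detected uniformly. It is $n^{-1/2}$ up to $\Lambda_n=n^{-3/(4s+2)}$, and it is the fully nonparametric rate $n^{-2s/(4s+1)}$ from $\Lambda_n=n^{-2/(4s+1)}$ onwards. A third rate holds strictly between these thresholds, where we also obtain the exact asymptotic maximin power.
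\end{abstract}

\noindent Keywords: Circular statistics, Fisher information singularity, maximin tests, randomization tests, separation rates, skewed distributions

\section{Introduction}

Most standard models for angles are symmetric about an axis, and a test of reflective symmetry is the usual way to decide whether a skew model is needed. Such a test can be omnibus, in which case its worst-case power is governed by slow nonparametric rates. It can also be directed at a family of skew alternatives, in the hope of parametric rates and of optimality. On the circle, the family most often chosen is that of the $k$-sine-skewed densities
\begin{equation}\label{model}
f^k_{\theta,\lambda}(x)=f_0(x-\theta)\{1+\lambda\sin(k(x-\theta))\}
\end{equation}
of Umbach and Jammalamadaka (2009) and Abe and Pewsey (2011). Here $f_0$ is an even base density, $\theta$ is the centre and $\lambda$ regulates skewness. The case $k=1$ is the one most used in modelling.

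For known $\theta$, Ley and Verdebout (2014) showed that this hope is entirely fulfilled: the studentized $k$th sine moment gives a test that is asymptotically valid and optimal for every unimodal $f_0$ simultaneously. They ended with the problem of an unknown centre, and they identified an obstacle. For $k=1$ and $f_0$ von Mises, the Fisher information for $(\theta,\lambda)$ is singular at $\lambda=0$. The work closest to this problem is the following.
\begin{itemize}
\item Pewsey (2002) tests symmetry with the second sine moment about the sample mean direction. Ameijeiras-Alonso \emph{et al.}\ (2021) construct tests that are asymptotically valid under each regular unimodal symmetric density, and optimal at one base density posited in advance. For $k=1$ and a posited von Mises density, their test is trivial.
\item Anastasiou \emph{et al.}\ (2025) develop this approach on the torus, where Schutte \emph{et al.}\ (2026) characterize the singular bases. Ley and Loizidou (2026) change the skewing function so that the usual parametric bases are no longer singular.
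\item In parametric models, singular information is known to produce slower rates such as $n^{-1/6}$ (Rotnitzky \emph{et al.}\ 2000, Hallin and Ley 2014). Lee (2024) gives locally regular tests and local power bounds in non-regular semiparametric models. These bounds reduce to the level when the efficient information vanishes.
\end{itemize}
None of this says whether one test can be optimal uniformly over the base densities, or what can be detected near a von Mises law when the base is unspecified. These questions matter, because circular data are very often close to von Mises.

We answer both questions over a Sobolev class of base densities of smoothness $s>1$, with density and mean resultant length bounded below, and for $|\lambda|\le\Lambda_n\le 1/2$. Theorem~\ref{th1} shows that, for $k=1$, a uniformly optimal test exists exactly when $\Lambda_n=o(n^{-1/6}\wedge n^{-3/(4s+2)})$. It also exhibits one whose null rejection probability depends neither on the centre nor on the symmetric law. Theorem~\ref{th2} describes what can be achieved for larger $\Lambda_n$. The detection rate passes through three regimes, and in the middle one we compute the maximin power with its constant. In the last regime, which includes every fixed neighbourhood of $\lambda=0$, no test directed at sine-skewed alternatives has a better worst-case rate than an omnibus test. Thus not knowing a single scalar, the centre, turns a problem with a parametric rate into a nonparametric one.

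Several of our tools are classical. Estimating a score function on part of the sample goes back to Stone (1975) and Bickel (1982), and makes optimality at each fixed regular base unsurprising; the issue here is uniformity. We calibrate by sign changes of block statistics, as in Canay \emph{et al.}\ (2017). Gaussian least favourable priors and the rate $n^{-2s/(4s+1)}$ come from the theory of Ingster and Ermakov (see Ingster and Suslina 2003, and Collier 2012 for testing with an unknown shift). We pass to Gaussian white noise by the theorem of Nussbaum (1996). The main new ingredient is Lemma~\ref{structure}. It shows that, when the asymmetry of a weakly sine-skewed density escapes all low-order moments, it is approximately a multiple of the derivative of a function that can be learnt from the symmetric part of the density.

Section~\ref{sec2} sets up the model and the power envelope. Section~\ref{sec3} constructs the test and characterizes uniform optimality. Section~\ref{sec4} gives the detection rates and the maximin power, and Section~\ref{sec5} contains final comments. The proofs are in the Appendix.

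\section{$k$-sine-skewed distributions and the power envelope}\label{sec2}

\subsection{The class of alternatives}

All functions are $2\pi$-periodic, and $\la\cdot,\cdot\ra$ and $\|\cdot\|$ refer to $L^2[-\pi,\pi]$. If $u$ has coefficients $u_m^{\rm c}$ and $u_m^{\rm s}$ on $\pi^{-1/2}\cos(m\cdot)$ and $\pi^{-1/2}\sin(m\cdot)$, put, for $t\in\R$,
$$
|u|_t^2:=\sum_{m\ge1}m^{2t}\{(u_m^{\rm c})^2+(u_m^{\rm s})^2\},\qquad \|u\|_t^2:=|u|_t^2+\la u,1\ra^2/(2\pi).
$$
The latter is the norm of the Sobolev space $H^t$. Write $f_\kappa(x):=\exp(\kappa\cos x)/(2\pi I_0(\kappa))$ for the von Mises density with concentration $\kappa>0$.

\medskip
\noindent Assumption (A). The constants $s>1$ and $L,c,\kappa_0>0$ satisfy $\min f_{\kappa_0}>c$ and $R^2:=L^2-|f_{\kappa_0}^{1/2}|_s^2>0$.
\medskip

With $r:=\la\cos,f_{\kappa_0}\ra$, our class of base densities is
$$
\F_s:=\big\{f_0\text{ an even density}:\ f_0\ge c,\ \ |f_0^{1/2}|_s\le L,\ \ \la\cos,f_0\ra\ge r\big\}.
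$$
The last constraint keeps the model away from uniformity, where there is no centre. Assumption~(A) ensures that $f_\kappa$ satisfies all three constraints strictly for $\kappa$ slightly larger than $\kappa_0$. For $0<\Lambda\le1/2$, let $\A_k(\Lambda)$ be the set of densities (\ref{model}) with $f_0\in\F_s$, $\theta$ arbitrary and $|\lambda|\le\Lambda$. This set is invariant under rotations and reflections.

We observe i.i.d.\ angles $X_1,\dots,X_n$ and fix $\alpha\in(0,1)$. The null hypothesis $\mathcal H_0$ consists of \emph{all} laws that are invariant under some reflection of the circle, including discrete and multimodal ones. A possibly randomized test has \emph{level} $\alpha$ if its rejection probability is at most $\alpha$ throughout $\mathcal H_0$. It is \emph{exact} if that probability equals $\alpha$ throughout $\mathcal H_0$.

\subsection{Distance to symmetry and uniform optimality}

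When $\theta$ is unknown, $\lambda$ is a poor measure of asymmetry, since skewing may mostly amount to a rotation. We use instead
$$
d(f):=\min_\nu\tfrac12\big\|f^{1/2}(\nu+\cdot)-f^{1/2}(\nu-\cdot)\big\|.
$$
The smallest Hellinger distance $\|f^{1/2}-\tilde f^{1/2}\|$ from $f$ to a symmetric density $\tilde f$ lies between $d(f)$ and $\sqrt2\,d(f)$. Let $\Phi$ be the standard normal distribution function, $z_{\alpha/2}$ its upper $\alpha/2$ quantile, and
$$
\Psi(x)=\Psi_\alpha(x):=\Phi(x-z_{\alpha/2})+\Phi(-x-z_{\alpha/2}).
$$

\begin{Prop}\label{env}
Let Assumption (A) hold, let $f_n\in\A_k(1/2)$, and let the tests $\phi\n$ have level $\alpha$. Then the infimum of the power of $\phi\n$ over all rotations and reflections of $f_n$ is at most $\Psi(2\sqrt n\,d(f_n))+o(1)$.
\end{Prop}

Accordingly, we call a sequence of level-$\alpha$ tests \emph{uniformly optimal over $\A_k(\Lambda_n)$} if
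$$
\liminf_{n\to\infty}\ \inf_{f\in\A_k(\Lambda_n)}\big\{\E_f[\phi\n]-\Psi(2\sqrt n\,d(f))\big\}\ge0 .
$$
Such a test does as well as a statistician who is told the alternative up to rotation and reflection.

This notion contains the usual one. Let $\Gamma_{11},\Gamma_{12},\Gamma_{22}$ be the entries of the Fisher information for $(\theta,\lambda)$ at $\lambda=0$. For fixed $f_0\in\F_s$ and $\lambda=tn^{-1/2}$, Lemma~\ref{expand} gives
$$
2\sqrt n\,d(f^k_{\theta,\lambda})\to|t|\,(\Gamma_{22}-\Gamma_{12}^2/\Gamma_{11})^{1/2}.
$$
The envelope is then the local power of the parametric maximin test that knows $f_0$ but not $\theta$.

\section{The test statistic and its asymptotic properties}\label{sec3}

\subsection{Exact calibration}\label{calib}

Let $B=B_n\to\infty$ be integers with $B\le\log n$. Form disjoint blocks $b=0,1,\dots,B$ of $\lfloor n/(B+1)\rfloor$ observations each. Let $\hat\mu_b$ be the mean direction of the first $\lfloor n/B^2\rfloor$ observations of block $b$, drawn uniformly if their resultant vanishes. Subtract $\hat\mu_b$ from the remaining $n'$ observations of the block to obtain residuals $\mathbf T_b=(T_{b1},\dots,T_{bn'})$. Note that $Bn'/n\to1$. For the finitely many $n$ at which this makes no sense, use the trivial test.

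Reflecting all observations of block $b$ about any axis turns $\mathbf T_b$ into $-\mathbf T_b$. Under $\mathcal H_0$, the joint law of the residuals is therefore invariant under the $2^B$ sign changes of $\mathbf T_1,\dots,\mathbf T_B$. Let $U_1,\dots,U_B$ be statistics such that changing the sign of $\mathbf T_b$ changes the sign of $U_b$ and leaves the others fixed. Put
$$
\hat p^{\pm}:=2^{-B}\,\#\Big\{I\subset\{1,\dots,B\}:\ \pm\sum_{b\in I}U_b\le0\Big\}.
$$
These are the one-sided randomization $p$-values of $\sum_bU_b$. The \emph{sign-flip test} at level $\alpha'$ rejects when $\hat p^+\wedge\hat p^-\le\alpha'/2$, and its average over the sign changes is at most $\alpha'$.

If a test $\phi$ based on the residuals has average $\bar\phi\le\alpha$ over the sign changes, then
\begin{equation}\label{topup}
\phi+(1-\phi)(\alpha-\bar\phi)/(1-\bar\phi)
\end{equation}
is exact and at least as powerful. All our tests are completed in this way.

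\subsection{The test and the range of its uniform optimality}

With $N:=\lceil n^{1/(2s+1)}\rceil$, compute from block $0$
$$
\hat f(y):=\frac1{2\pi}+\frac1{\pi n'}\sum_{m=1}^N\sum_{i=1}^{n'}\cos(mT_{0i})\cos(my),\qquad\hat\varphi:=-\hat f'/\hat f,
$$
and the estimated efficient score
$$
\hat\psi(y):=\sin(ky)-\frac{\int\sin(kx)\hat\varphi(x)\hat f(x)\,dx}{\int\hat\varphi^2(x)\hat f(x)\,dx}\ \hat\varphi(y).
$$
If $\hat f$ is constant or not everywhere positive, set $\hat\psi(y):=\sin(ky)$. Our test $\phi_k\n$ is the sign-flip test at level $\alpha$ based on
$$
U_b:=(n')^{-1/2}\sum_{i=1}^{n'}\hat\psi(T_{bi}),\qquad b=1,\dots,B,
$$
completed by (\ref{topup}). Since $\hat\psi$ is odd, it is exact for every $n$.

\begin{theor}\label{th1}
Let Assumption (A) hold.

\noindent(i) For each $k\ge2$ there is a constant $\Lambda_0>0$ such that $\phi_k\n$ is uniformly optimal over $\A_k(\Lambda_0)$.

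\noindent(ii) Let $0<\Lambda_n\le1/2$. A sequence of level-$\alpha$ tests that is uniformly optimal over $\A_1(\Lambda_n)$ exists if and only if
\begin{equation}\label{iff}
\Lambda_n=o\big(n^{-1/6}\wedge n^{-3/(4s+2)}\big).
\end{equation}
In that case $\phi_1\n$ is such a sequence, provided $B_n$ grows so slowly that $B_n^{3/2}\Lambda_nn^{3/(4s+2)}\to0$.
\end{theor}

Part (ii) places no lower bound on the efficient information. The base may approach a von Mises density at any speed, and $\lambda$ may be of much larger order than $n^{-1/2}$.

The two thresholds have different causes. At $\lambda\asymp n^{-1/6}$, alternatives with the same symmetric part leave the null hypothesis along a cubic curve, and no test is best against two independent directions. This is statistical curvature in the sense of Efron (1975). At $\lambda\asymp n^{-3/(4s+2)}$, the direction of departure can no longer be learnt accurately enough. In regular models, estimating the derivative of a nuisance function has only a second-order cost (see Dalalyan \emph{et al.}\ 2006). Near the singularity, this cost becomes of first order. The two thresholds coincide at $s=4$.

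\section{The von Mises singularity and the price of an unknown centre}\label{sec4}

Now let $k=1$. When (\ref{iff}) fails, the natural criterion is the maximin power
$$
\beta_n(\Lambda,\rho):=\sup_{\phi\text{ of level }\alpha}\ \inf\big\{\E_f[\phi]:\ f\in\A_1(\Lambda),\ d(f)\ge\rho\big\},
$$
with $\inf\emptyset:=1$. Define
$$
\rho_n^*(\Lambda):=\begin{cases}
n^{-1/2}&\text{if }\Lambda\le n^{-3/(4s+2)},\\[1mm]
\Lambda^{(2s+1)/(4s-1)}\,n^{-(2s-2)/(4s-1)}&\text{if }n^{-3/(4s+2)}\le\Lambda\le n^{-2/(4s+1)},\\[1mm]
n^{-2s/(4s+1)}&\text{if }\Lambda\ge n^{-2/(4s+1)}.
\end{cases}
$$

\begin{theor}\label{th2}
Let Assumption (A) hold, and let $n^{-1/2}\le\Lambda_n\le1/2$ and $\rho_n>0$.

\noindent(i) If $\rho_n/\rho_n^*(\Lambda_n)\to\infty$, then $\beta_n(\Lambda_n,\rho_n)\to1$. If $\rho_n/\rho_n^*(\Lambda_n)\to0$, then $\beta_n(\Lambda_n,\rho_n)\to\alpha$.

\noindent(ii) If $\Lambda_nn^{3/(4s+2)}\to\infty$ and $\Lambda_nn^{2/(4s+1)}\to0$, then $\beta_n(\Lambda_n,\rho_n)=\Psi(A_n)+o(1)$, where
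\begin{equation}\label{AM}
A_n:=\Big(\frac{96(2s+1)}{4s-1}\Big)^{1/2}\frac{\kappa_0\,n\rho_n^2}{\Lambda_nM_n^{3/2}},\qquad
M_n:=\Big(\frac{(4s-1)R^2\Lambda_n^2}{3\kappa_0^2\rho_n^2}\Big)^{1/(2s-2)}.
\end{equation}

\noindent(iii) These asymptotic powers are attained by exact tests.
\end{theor}

For comparison, $d(f^1_{\theta,\lambda})\le|\lambda|$, so with a known centre the test of Ley and Verdebout (2014) has rate $n^{-1/2}$ whatever $\Lambda_n$ is. With an unknown centre and $\Lambda_n\ge n^{-2/(4s+1)}$, the best rate is already attained by the omnibus test of Appendix~\ref{appC}, which makes no use of (\ref{model}). At the scale $\Lambda_n=n^{-1/6}$ familiar from the skew-normal literature, the rate is parametric if and only if $s\ge4$. It is fully nonparametric if and only if $s\le11/4$.

The mechanism can be described informally. Skewing $f_\kappa$ is nearly the same as rotating it by $\delta=\lambda/\kappa$, and a small correction of the base makes the agreement hold to high order in $\lambda$. Add to the square root of this base an even ripple $u$ with frequencies of order $M$. After skewing, the bulk of the density is symmetric about $\theta+\delta$, while the ripple is still nearly symmetric about $\theta$. The mismatch creates an odd component close to $\delta u'$, whose shape is arbitrary. The ripple also appears in the even part of the density, where it is larger by a factor of order $1/(M\delta)$. The maximin test therefore correlates the odd part of the data with a smoothed derivative of the even part, after removing the bulk. This advantage disappears when $M\delta$ reaches order one, which is where the third regime begins.

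\section{Final comments}\label{sec5}

The negative results are not caused by the size of $\mathcal H_0$. Their proofs only use symmetric densities in the smooth class $\G$ of Appendix~\ref{appA}, so they apply to all tests with asymptotic level $\alpha$ uniformly over those densities. Moreover, for $s>2$ both theorems remain true if the members of $\F_s$ are also required to be unimodal, as in the earlier literature; see the end of Appendix~\ref{appD}.

Our tests use $s$, and those of Theorem~\ref{th2} also use $\Lambda_n$, $\rho_n$ and the other constants of the class. We do not treat adaptation to these quantities, nor the exact maximin power outside the ranges of Theorems~\ref{th1}(ii) and~\ref{th2}(ii). The size is exact, but all statements on power are asymptotic, and we make no claim about power in small samples. It would be interesting to know whether the same three regimes occur for skew-symmetric laws on the line near the Gaussian base.

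\appendix

\section{Preliminary lemmas and proof of Proposition~\ref{env}}\label{appA}

Put $\sigma:=1/(2\sqrt n)$, $\sigma':=1/(2\sqrt{Bn'})\sim\sigma$ and $\bar s:=s\wedge3$. Let $\Pi_N$ be the projection onto frequencies at most $N$. We prove uniform statements along arbitrary sequences of alternatives, passing to subsequences when convenient and usually dropping the index $n$. Constants $C$, and those implied by $\lesssim$, do not depend on $n$ or $f$.

Let $\G$ be the class of densities $f\ge c/4$ with $|f^{1/2}|_s\le L'$ and mean resultant length at least $r/2$. Here $L':=1+\sup\{|f^{1/2}|_s:f\in\A_k(1/2)\}$. This class contains $\A_k(1/2)$ and is invariant under rotations and reflections. By Sobolev embedding, it is bounded in a H\"older space of exponent larger than $1/2$.

For H\"older balls of exponent larger than $1/2$ consisting of densities bounded away from zero, Nussbaum (1996) proves that observing $n$ i.i.d.\ variables with density $f$ is asymptotically equivalent to observing
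\begin{equation}\label{wn}
f^{1/2}+\sigma\xi,\qquad\xi\text{ standard Gaussian white noise.}
\end{equation}
Thus there are Markov kernels, not depending on $f$, that turn either observation into the other up to a total variation error $\Delta_n\to0$, uniformly over $\G$. In (\ref{wn}), changing the drift by $o(\sigma)$ in $L^2$ changes the law by $o(1)$ in total variation.

Let $e_\nu$ and $h_\nu$ be the even and odd parts of $y\mapsto f^{1/2}(\nu+y)$, so that $d(f)=\min_\nu\|h_\nu\|$. With $\mu$ the mean direction of $f$, write $e:=e_\mu$ and $h:=h_\mu$. Define $\Co_\eta u:=\{u(\cdot+\eta)+u(\cdot-\eta)\}/2$ and $\So_\eta u:=\{u(\cdot+\eta)-u(\cdot-\eta)\}/2$. Then
\begin{equation}\label{shift}
e_{\nu+\eta}=\Co_\eta e_\nu+\So_\eta h_\nu,\qquad h_{\nu+\eta}=\So_\eta e_\nu+\Co_\eta h_\nu .
\end{equation}
These operators have Fourier multipliers $\cos(m\eta)$ and ${\rm i}\sin(m\eta)$. Hence each of
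\begin{equation}\label{mult}
\|\So_\eta u\|_t\ \ (0\le\gamma\le1),\quad\|\Co_\eta u-u\|_t\ \ (0\le\gamma\le2),\quad\|\So_\eta u-\eta u'\|_t\ \ (1\le\gamma\le3)
\end{equation}
is $\lesssim|\eta|^\gamma\|u\|_{t+\gamma}$ in the indicated range.

Finally, let $\pp(u)$ be the component of $\frac12\sin(k\cdot)u$ orthogonal to $u'$. The map $\pp$ is Lipschitz from $H^1$ to $L^2$ on bounded sets on which $\|u'\|$ is bounded below. For $f_0\in\F_s$ we have $r\le-\la\sin,f_0'\ra\le2\|(f_0^{1/2})'\|$, and $4\|\pp(f_0^{1/2})\|^2=\Gamma_{22}-\Gamma_{12}^2/\Gamma_{11}$.

\begin{lem}\label{expand}
(a) For $f\in\G$ and any $\nu$,
$$
\inf_{\eta\in\R}\|h_\nu+\eta e_\nu'\|-C\|h_\nu\|^{s\wedge2}\le d(f)\le\|h_\nu\|.
$$
(b) Let $f=f^k_{\theta,\lambda}\in\A_k(1/2)$ and $\delta:=\mu-\theta$. Then
$$
|\delta|+\|h\|_{s-1}\lesssim|\lambda|,\qquad\|h\|_1+\|e-f_0^{1/2}\|_1\lesssim|\lambda|^{(s-1)\wedge1},
$$
and, for all $\eta$,
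\begin{equation}\label{first}
\big\|h_{\mu+\eta}-\tfrac\lambda2\sin(k\cdot)e-(\delta+\eta)e'\big\|\lesssim|\lambda|^{\bar s}+|\eta|^{\bar s}.
\end{equation}
(c) In (b), if $|\lambda|$ is below a sufficiently small constant, then $\big|d(f)-|\lambda|\,\|\pp(e)\|\big|\lesssim|\lambda|^{\bar s}$.
\end{lem}

\begin{proof}
(a) Since $\int\sin(x-\nu)f(x)dx=2\la\sin(\cdot)e_\nu,h_\nu\ra$, we have $|\sin(\mu-\nu)|\lesssim\|h_\nu\|$. Apply this both to $\nu$ and to a minimizing axis. As $\|h_{\nu+\pi}\|=\|h_\nu\|$, it follows that $d(f)=\|h_{\nu+\eta}\|$ for some $|\eta|\lesssim\|h_\nu\|$. By (\ref{shift}) and (\ref{mult}), $h_{\nu+\eta}=h_\nu+\eta e_\nu'+O(|\eta|^{s\wedge2})$ in $L^2$.

(b) We have $|\delta|<\pi/2$ and $\tan\delta=\lambda\la\sin(\cdot)\sin(k\cdot),f_0\ra/\la\cos,f_0\ra$, so $|\delta|\lesssim|\lambda|$. Directly from (\ref{model}), $\|e_\theta-f_0^{1/2}\|_s\lesssim\lambda^2$ and
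\begin{equation}\label{ratio}
h_\theta=\frac{\lambda\sin(k\cdot)}{1+\{1-\lambda^2\sin^2(k\cdot)\}^{1/2}}\ e_\theta .
\end{equation}
The stated norm bounds follow from (\ref{shift}) with $\nu=\theta$, $\eta=\delta$, and (\ref{mult}). Using (\ref{shift}) with $\nu=\mu$ instead gives, in $L^2$,
$$
h_{\mu+\eta}=h+\eta e'+O(|\eta|^{\bar s}+|\eta|^{\bar s-1}|\lambda|),\qquad e_\theta=e+O(|\lambda|^{\bar s-1}).
$$
Take $\eta=-\delta$ and compare with (\ref{ratio}), whose first factor is $\frac\lambda2\sin(k\cdot)+O(|\lambda|^3)$. This yields $h=\frac\lambda2\sin(k\cdot)e+\delta e'+O(|\lambda|^{\bar s})$, and (\ref{first}) follows.

(c) For small $\lambda$, $\|e'\|$ is bounded below. Both $\|h_{\mu+\eta}\|$ and $\|\frac\lambda2\sin(k\cdot)e+(\delta+\eta)e'\|$ then have a minimizer with $|\eta|\lesssim|\lambda|$. Apply (\ref{first}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{env}]
We may assume $d(f)=O(\sigma)$. Rotate $f$ so that $d(f)=\|h_0\|$. The square roots of $f$ and of its mirror image are $e_0\pm h_0$. The symmetric density $e_0^2/\|e_0\|^2$ eventually belongs to $\G$ and has square root $e_0+O(\sigma^2)$. In (\ref{wn}), the Neyman--Pearson test of the drift $e_0$ against the equal mixture of the drifts $e_0\pm h_0$ has power $\Psi(\|h_0\|/\sigma)$. Asymptotic equivalence concludes the proof.
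\end{proof}

\begin{lem}\label{flip}
Let $B\to\infty$, and let $U_1,\dots,U_B$ be independent with means $D_b/\sqrt B$ and uniformly bounded fourth central moments. Consider the sign-flip test at a fixed level $\alpha'$.

\noindent(a) If $\min_bD_b\to\infty$ or $\max_bD_b\to-\infty$, its power tends to one.

\noindent(b) If $\max_b|{\rm Var}(U_b)-1|\to0$ and $\max_b|D_b-D|=o(1+|D|)$ for some sequence $D$, its power is $\Psi_{\alpha'}(D)+o(1)$.
\end{lem}

\begin{proof}
(a) Suppose $\min_bD_b\to\infty$. Lowering each $D_b$ to a constant $A$ can only increase $\hat p^+$. After this change, $B^{-1/2}\sum U_b$ has mean $A$ and bounded variance. Also $B^{-1}\sum U_b^2\le C$ with probability tending to one, with $C$ independent of $A$. By Chebyshev's inequality, $\hat p^+\le\sum U_b^2/(\sum U_b)^2$ when $\sum U_b>0$. Let $A\to\infty$. The other case is symmetric.

(b) By (a), we may assume that $D$ converges. Then $Q:=B^{-1/2}\sum U_b$ is asymptotically $\mathcal N(D,1)$, $B^{-1}\sum U_b^2\to1$ in probability, and $\max|U_b|=\oP(\sqrt B)$. Lindeberg's theorem for the random signs gives $\hat p^\pm=1-\Phi(\pm Q)+\oP(1)$.
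\end{proof}

We shall use this lemma conditionally, with its hypotheses holding in probability; this is justified by passing to almost surely convergent subsequences. Write $\eta_b:=\hat\mu_b-\mu\in(-\pi,\pi]$, $e^b:=e_{\hat\mu_b}$ and $h^b:=h_{\hat\mu_b}$. On $\G$ the mean resultant length is bounded below, so $\E\eta_b^2\lesssim B^2/n$. Hence
\begin{equation}\label{eta}
\bar\eta:=\max_{0\le b\le B}|\eta_b|=\OP(B^{3/2}\sigma),\qquad\max_b\big(\|e^b-e\|+\|h^b-h\|\big)\lesssim\bar\eta .
\end{equation}

The next two lemmas concern $k=1$. Put $q_\lambda:=(1+\lambda\sin)^{1/2}$ and $J:=\lceil s\rceil$. For an even function $\ell$, the function $g_\ell:=\exp(\Co_\delta\ell)(1-\lambda^2\sin^2)^{-1/4}$ is even. Since $\ell(\cdot-\delta)=\Co_\delta\ell-\So_\delta\ell$,
\begin{equation}\label{ident}
\log(g_\ell\,q_\lambda)=\ell(\cdot-\delta)+\So_\delta\ell+\tfrac12\,{\rm artanh}(\lambda\sin).
\end{equation}

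\begin{lem}\label{bulk}
Let $\lambda\to0$ and $\lambda/\delta\to\kappa\in(0,\infty)$. There are cosine polynomials $\ell$ of degree at most $J$, converging to $\frac\kappa2\cos$, such that $g_\ell\,q_\lambda=\exp\ell(\cdot-\delta)+O(|\lambda|^{J+1})$ in every $\mathcal C^j$ norm. The last relation persists if bounded constants are added to $\ell$.
\end{lem}

\begin{proof}
The Taylor polynomial of degree $J$ in $\lambda$ of $\frac12{\rm artanh}(\lambda\sin x)$ has the form $\sum_{m=1}^Jt_m\sin(mx)$, with $t_1=\lambda/2+O(|\lambda|^3)$ and $t_m=O(|\lambda|^3)$ for $m\ge2$. Take $\ell(x):=\sum_{m=1}^Jt_m\cos(mx)/\sin(m\delta)$. Then $\So_\delta\ell=-\sum t_m\sin(m\cdot)$, and (\ref{ident}) applies.
\end{proof}

Let $\M$ be the compact set of functions $\exp\ell$, where $\ell$ is a cosine polynomial of degree at most $J$ with $\|\ell\|_\infty\le1+\sup_{\F_s}\|\log f_0^{1/2}\|_\infty$. We have
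$$
\exp\ell_1-\exp\ell_2=(\ell_1-\ell_2)\int_0^1\exp\{t\ell_1+(1-t)\ell_2\}\,dt .
$$
The first factor lies in a fixed finite-dimensional space. The second factor and its reciprocal are bounded in $\mathcal C^1$, so they are bounded multipliers on $H^1$ and $H^{-1}$. Therefore
\begin{equation}\label{equiv}
\|u_1-u_2\|_1\lesssim\|u_1-u_2\|_{-1}\qquad(u_1,u_2\in\M).
\end{equation}

\begin{lem}\label{structure}
Consider a sequence in $\A_1(1/2)$ with $h\ne0$, $\lambda\to0$, $|\lambda|^s=o(\|h\|)$ and $\|h\|_{-1}=o(\|h\|)$. Let $\delta:=\mu-\theta$. Along a subsequence, $0<|\delta|\le(1+o(1))|\lambda|/\kappa_0$, and there are $e^*\in\M$ such that, with $z:=\delta(e-e^*)'$,
$$
|\delta|\,\|e-e^*\|=o(\|h\|),\qquad\|z-h\|=o(\|h\|),\qquad|z|_{s-1}\le(1+o(1))R|\lambda|/\kappa_0 .
$$
\end{lem}

\begin{proof}
The interpolation inequality $\|h\|\le\|h\|_{-1}^{1-1/s}\|h\|_{s-1}^{1/s}$ and Lemma~\ref{expand}(b) give $\|h\|=o(|\lambda|)$. The set $\{f_0^{1/2}:f_0\in\F_s\}$ is compact in $H^1$. So, along a subsequence, $f_0^{1/2}$ and $e$ converge in $H^1$ to some $g$ with $g^2\in\F_s$, and $\delta/\lambda\to\gamma$. Dividing (\ref{first}) at $\eta=0$ by $\lambda$ gives $\frac12\sin(\cdot)g+\gamma g'=0$. Hence $\gamma\neq0$ and $g^2\propto\exp(\kappa\cos)$ with $\kappa=1/\gamma$.

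Each Bessel ratio $I_{m+1}/I_m$ is increasing on $(0,\infty)$ (Amos 1974). The constraint $\la\cos,g^2\ra\ge r$ therefore forces $\kappa\ge\kappa_0$, which proves the claim on $\delta$. For the same reason, the probabilities $I_{|m|}^2(\kappa/2)/I_0(\kappa)$, $m\in\mathbb Z$, have monotone likelihood ratio in $|m|$. The mean of $|m|^{2s}$ under them is $|f_\kappa^{1/2}|_s^2$, so
\begin{equation}\label{mono}
|f_\kappa^{1/2}|_s\ge|f_{\kappa_0}^{1/2}|_s .
\end{equation}

Take $\ell$ from Lemma~\ref{bulk}, and add a constant to it so that $u:=f_0^{1/2}/g_\ell-1$ has integral zero. Then $u$ is even and bounded in $H^s$. Moreover $e^*:=\exp\ell\to f_\kappa^{1/2}$ in every $\mathcal C^j$, so $e^*\in\M$ eventually. Since $f^{1/2}(\theta+\cdot)=(1+u)g_\ell q_\lambda$, we have in $H^1$
\begin{equation}\label{eh}
e-e^*=e^*\,\Co_\delta u+O(|\lambda|^{J+1}),\qquad h=e^*\,\So_\delta u+O(|\lambda|^{J+1}).
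\end{equation}
The remainders are $o(\|h\|)$. Thus $\|\So_\delta u\|\lesssim\|h\|$ and $\|\So_\delta u\|_{-1}=o(\|h\|)$. Splitting the frequencies at $1/|\delta|$ gives
$$
|\delta|\,\|u\|\lesssim\|\So_\delta u\|_{-1}+|\delta|^{s+1}=o(\|h\|),
$$
which proves the first relation. It also shows, by (\ref{eh}), that
$$
\|z-h\|\lesssim\|\delta(\Co_\delta u)'-\So_\delta u\|+o(\|h\|).
$$
For each $\varepsilon>0$ there is $C_\varepsilon$ with $|x\cos x-\sin x|\le\varepsilon|\sin x|+C_\varepsilon|x|^s$ for all real $x$. The last norm is therefore at most $\varepsilon\|\So_\delta u\|+C_\varepsilon|\delta|^s|u|_s$, and the second relation follows.

Finally, $|e|_s\le|f^{1/2}|_s\le L+o(1)$. Since $e\to f_\kappa^{1/2}$ in $L^2$ and $e^*\to f_\kappa^{1/2}$ in $H^{2s}$, (\ref{mono}) gives
$$
|e-e^*|_s^2=|e|_s^2-|f_\kappa^{1/2}|_s^2+o(1)\le R^2+o(1).
$$
As $|z|_{s-1}=|\delta|\,|e-e^*|_s$, the third relation holds.
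\end{proof}

\section{Proof of Theorem~\ref{th1}: optimality of $\phi_k\n$}

Let $|\lambda|$ be below a small constant, and put $\varepsilon_n:=B^{3/2}n^{-(s-1)/(2s+1)}$. The even part of $f(\mu+\cdot)$ is $e^2+h^2$. Bounding in turn the truncation error, the centring error and the variance of $\hat f$ gives
$$
\|\hat f-e^2-h^2\|_1\lesssim N^{1-s}+N|\eta_0|+\OP\big((N^3/n')^{1/2}\big)=\OP(\varepsilon_n).
$$
Since $H^1$ is an algebra, $\|h^2\|_1\lesssim|\lambda|^{\bar s-1}$. Also $\max_b\|e^b-e\|_1\lesssim\bar\eta^{(s-1)\wedge1}=\OP(\varepsilon_n)$. With probability tending to one, $\hat e:=\hat f^{1/2}$ and $\|\hat e'\|$ are therefore bounded away from zero, and
\begin{equation}\label{pilot}
\|\hat e-e\|_1+\max_b\|e^b/\hat e-1\|_\infty\le C|\lambda|^{\bar s-1}+\OP(\varepsilon_n).
\end{equation}

We have $\hat\psi\hat e=2\pp(\hat e)$. The function $\hat\psi\hat f$ is a trigonometric polynomial of degree $\deg\hat f+k\le N+k$, so it is not zero. The test is unchanged if $\hat\psi$ is rescaled, and we rescale it so that $v:=\hat\psi\hat e$ has norm one. Then
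\begin{equation}\label{v}
\la v,\hat e'\ra=0,\qquad\la v,\tfrac12\sin(k\cdot)\hat e\ra=\|\pp(\hat e)\|,\qquad\|\hat\psi\|_\infty\lesssim\sqrt N .
\end{equation}

Condition on block $0$ and on all $\hat\mu_b$. The $U_b$ are then independent, and $T_{bi}$ has density $(e^b+h^b)^2$. The variances of the $U_b$ are bounded, and they tend to one uniformly in $b$ if $\lambda\to0$. Their fourth central moments are $\lesssim1+N/n'$. Their means are $D_b/\sqrt B$, where
$$
\sigma'D_b=\la v\,e^b/\hat e,\,h^b\ra .
$$
Now $\|h^b\|\lesssim|\lambda|+\bar\eta$. Replace $e^b/\hat e$ by $1$, insert (\ref{first}) with $\eta=\eta_b$, and replace $e$ by $\hat e$. By (\ref{v}), the main term is $\lambda\|\pp(\hat e)\|$. By (\ref{pilot}), the total error is at most
$$
C(|\lambda|+\bar\eta)\{|\lambda|^{\bar s-1}+\OP(\varepsilon_n)\}+C\bar\eta^{\bar s}.
$$
We have $\bar\eta|\lambda|^{\bar s-1}\le\bar\eta^{\bar s}+|\lambda|^{\bar s}$, and $\bar\eta\varepsilon_n+\bar\eta^{\bar s}=\oP(\sigma)$ because $B\le\log n$. The Lipschitz property of $\pp$ and Lemma~\ref{expand}(c) now give
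\begin{equation}\label{drift}
\max_b\big|\sigma'D_b-{\rm sign}(\lambda)\,d(f)\big|\le C|\lambda|^{\bar s}+\OP(|\lambda|\varepsilon_n)+\oP(\sigma).
\end{equation}
No lower bound on $\|\pp(e)\|$ was needed for this estimate.

Let $k=1$ and assume (\ref{iff}). Then $\Lambda_n^{\bar s}=o(\sigma)$, because $3s/(4s+2)>1/2$. The condition on $B_n$ gives $\Lambda_n\varepsilon_n=o(\sigma)$. Hence the right side of (\ref{drift}) is $\oP(\sigma)$. By Lemma~\ref{flip}(b), the power is $\Psi(d(f)/\sigma)+o(1)$.

Let $k\ge2$. If $\pp(f_0^{1/2})=0$, then $f_0\propto\exp\{t\cos(k\cdot)\}$ for some $t$, as in the singularity analysis of Ley and Verdebout (2014). This would give $\la\cos,f_0\ra=0$. By compactness, $\|\pp(f_0^{1/2})\|$ is thus bounded below on $\F_s$. For $\Lambda_0$ small and $|\lambda|\le\Lambda_0$, it follows that $d(f)\gtrsim|\lambda|$, and that the term $C|\lambda|^{\bar s}$ in (\ref{drift}) is at most $d(f)/2$. If $\lambda=O(\sigma)$, we conclude as for $k=1$. If $|\lambda|/\sigma\to\infty$, the power tends to one by Lemma~\ref{flip}(a).

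The necessity of (\ref{iff}) is proved in Appendix~\ref{appD}.\hfill$\square$

\section{Proof of Theorem~\ref{th2}: construction of the tests}\label{appC}

Write $\rho^*:=\rho_n^*(\Lambda_n)$. In part (ii), $A_n$ is a constant times a positive power of $\rho/\rho^*$. Since $\beta_n\ge\alpha$ is nondecreasing in $\rho$, it suffices to prove (ii) for $\rho\asymp\rho^*$. In all cases where a test must be built we thus have $\rho/\sigma\to\infty$. Choose $B\to\infty$ so slowly that $B\Delta_{n'}\to0$ and $B^2\sigma/\rho\to0$.

For each block, draw an independent fair sign and multiply $\mathbf T_b$ by it. Apply the kernel that leads to (\ref{wn}) for sample size $n'$, and reflect the output if the sign was negative. Call the even and odd parts of the result $Y_b$ and $Z_b$. Changing the sign of $\mathbf T_b$ turns the conditional law of $(Y_b,Z_b)$ into that of $(Y_b,-Z_b)$. Let $V$ be an odd trigonometric polynomial that depends only on block $0$ and on $Y_1,\dots,Y_B$. By Section~\ref{calib}, the sign-flip test based on $\la V,Z_b\ra$, $1\le b\le B$, is valid under all of $\mathcal H_0$. We call it the \emph{test in direction $V$}. Bonferroni combinations of such tests are made exact by (\ref{topup}), which will give (iii).

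Under $f\in\G$, up to a total variation error $o(1)$, we may assume that
$$
Y_b+Z_b=e^b+h^b+\sigma'\sqrt B\,\xi_b,
$$
where the white noises $\xi_b$ are independent of each other and of the $\hat\mu_b$. Lemma~\ref{flip} then applies conditionally, with unit variances and
$$
D_b=\la V,h^b\ra/(\sigma'\|V\|).
$$
Let $d(f)\ge\rho$ and put $a:=\|h\|\ge\rho$. By (\ref{eta}), $\max_b(\|e^b-e\|+\|h^b-h\|)=\oP(a)$.

\medskip
\noindent\emph{Step 1: an omnibus test.} Suppose $\rho n^{2s/(4s+1)}\to\infty$, and put $N_1:=\lceil n^{2/(4s+1)}\rceil$. Slow $B$ down so that $\sigma^2\sqrt{BN_1}=o(\rho^2)$, and take $V:=\Pi_{N_1}Z_0$. Since $N_1^{-s}=o(a)$, we have uniformly in $b\geq1$
$$
\la V,h^b\ra=a^2(1+\oP(1))+\OP(B\sigma a)=a^2(1+\oP(1)).
$$
Also $\|V\|=\OP(a+\sigma\sqrt{BN_1})$. Hence $\min_bD_b\to\infty$ in probability, and the power tends to one uniformly over $\{f\in\G:d(f)\ge\rho\}$. This proves the first claim of (i) when $\Lambda\ge n^{-2/(4s+1)}$.

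\medskip
\noindent\emph{Step 2: low frequencies.} Fix $K$, and reject if one of the tests in directions $\sin(m\cdot)$, $m\le K$, rejects at level $K^{-2}$. The resulting test has level $1/K$. If $\|\Pi_Kh\|\ge a/K$, one of the first $K$ sine coefficients of $h$ has modulus at least $aK^{-3/2}$. By Lemma~\ref{flip}(a), the power tends to one uniformly over such alternatives.

By a diagonal argument, this remains true for some sequence $K=K_n\to\infty$. All other alternatives satisfy $\|h\|_{-1}\le2a/K_n$. At a cost $o(1)$ in level, we may therefore assume that
\begin{equation}\label{weak}
\|h\|_{-1}=o(a).
\end{equation}

\medskip
\noindent\emph{Step 3: high frequencies.} Enlarging $\Lambda$ if necessary, assume $n^{-3/(4s+2)}\le\Lambda\le n^{-2/(4s+1)}$. For (i), where $\rho/\rho^*\to\infty$, take $M:=(n\Lambda)^{2/(4s-1)}$. For (ii), where $\rho\asymp\rho^*$, take $M:=M_n$, which has the same order. In both cases
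$$
M\Lambda\lesssim1,\qquad\rho^*\asymp\Lambda M^{1-s},\qquad(\rho^*)^2\asymp\sigma^2\Lambda M^{3/2}.
$$
Moreover $\Lambda^s\asymp\rho^*(M\Lambda)^{s-1}=o(\rho)$, since $M\Lambda\to0$ in (ii). Together with (\ref{weak}), this allows us to apply Lemma~\ref{structure}.

Put $w_m:=\{1-(m/M)^{2s-2}\}_+$, $\Omega_M^2:=\sum m^2w_m^2$ and $\vartheta:=3/(4s-1)$. Riemann sums give, as $M\to\infty$,
\begin{equation}\label{sums}
\sum m^2w_m\sim\frac{(2s-2)M^3}{3(2s+1)},\qquad\frac{\sum m^{2s}w_m}{\sum m^2w_m}\sim\vartheta M^{2s-2},\qquad\frac{\Omega_M^2}{\sum m^2w_m}\to1-\vartheta .
\end{equation}
For $M=M_n$, the definitions (\ref{AM}) thus amount to
\begin{equation}\label{AM2}
M^{2-2s}R^2\Lambda^2/\kappa_0^2=\vartheta\rho^2,\qquad A_n\sim\frac{(1-\vartheta)\kappa_0\rho^2}{\sigma^2\Lambda\Omega_M}.
\end{equation}

Let $W$ multiply frequency $m$ by $w_m$. Write $Y:=B^{-1}\sum_{b=1}^BY_b=\bar e+\sigma'\xi$, where $\|\bar e-e\|=\oP(a)$ and $\xi$ is the even part of a white noise independent of the $\hat\mu_b$. Let $\hat e^*$ be a measurable minimizer of $\|Y-\cdot\|_{-1}$ over $\M$, and take
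$$
V:=W(Y-\hat e^*)'.
$$
Since $\|\xi\|_{-1}=\OP(1)$, (\ref{equiv}) and Lemma~\ref{structure} give
$$
|\delta|\,\|\hat e^*-e^*\|_1\lesssim|\delta|\,\|Y-e^*\|_{-1}=\oP(a).
$$
As $M|\delta|\lesssim1$, it follows that $\delta V=Wz+\sigma'\delta W\xi'+\oP(a)$ in $L^2$. Here $\|W\xi'\|=\Omega_M(1+\oP(1))$, and
$$
\max_b|\sigma'\delta\la W\xi',h^b\ra|=\OP(\sqrt B\,\sigma a)=\oP(a^2).
$$
Consequently, uniformly in $b$,
$$
\la\delta V,h^b\ra=\la Wz,z\ra+\oP(a^2),\qquad\|\delta V\|\le(1+\oP(1))\,(a+\sigma\Lambda\Omega_M/\kappa_0).
$$
By Lemma~\ref{structure},
$$
\la Wz,z\ra\ge\|z\|^2-M^{2-2s}|z|_{s-1}^2\ge(1-\vartheta-o(1))\,a^2.
$$
The last inequality uses (\ref{AM2}) in case (ii), and $\Lambda M^{1-s}=o(\rho)$ in case (i). Hence $\max_b|D_b/D-1|=\oP(1)$ for a variable $D$ such that
$$
|D|\ge(1-\oP(1))\,\frac{(1-\vartheta)a^2}{\sigma a+\sigma^2\Lambda\Omega_M/\kappa_0}\ge(1-\oP(1))\,\frac{(1-\vartheta)\rho^2}{\sigma\rho+\sigma^2\Lambda\Omega_M/\kappa_0}.
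$$
In case (i), the last fraction tends to infinity. In case (ii), $\sigma\rho=o((\rho^*)^2)$, so it is $A_n(1+o(1))$.

Combine the test in direction $V$ at level $\alpha'<\alpha$ with the test of Step~2, apply Lemma~\ref{flip}(b), and let $\alpha'$ increase to $\alpha$ sufficiently slowly. This proves the first claim of (i), and the bound $\beta_n\ge\Psi(A_n)-o(1)$ in (ii), with exact tests.\hfill$\square$

\section{Proofs of the impossibility statements}\label{appD}

Throughout, $k=1$, and $\kappa>\kappa_0$ is fixed with $\min f_\kappa>c$ and $R_\kappa^2:=L^2-|f_\kappa^{1/2}|_s^2>0$. The weights $w_m$ are defined from $M$ as above.

\begin{lem}\label{lower}
Let $\lambda,M,\tau$ be positive sequences, and put $\delta:=\lambda/\kappa$,
$$
\varrho^2:=\tau\delta^2\sum m^2w_m,\qquad H^2:=\sum\frac{m^2\delta^2\tau^2w_m^2}{\sigma^2(\sigma^2+\tau w_m)}.
$$
Suppose that $M\gtrsim n^{1/(2s+1)}$, $M\lambda\to0$, $\tau\delta M^{3/2}\lesssim\sigma^2$, $\varrho\gtrsim\sigma$ and $\limsup\tau\sum m^{2s}w_m<R_\kappa^2$. Then, for any level-$\alpha$ tests $\phi\n$, there are $f_n\in\A_1(\lambda)$ with $d(f_n)\sim\varrho$ and $\E_{f_n}[\phi\n]\le\Psi(H)+o(1)$.
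\end{lem}

\begin{proof}
Take $\ell$ from Lemma~\ref{bulk}, normalized so that $\|g_\ell\|=1$, and put $e^*:=\exp\ell$. Both $g_\ell$ and $e^*$ converge to $f_\kappa^{1/2}$ in every $\mathcal C^j$. We have $\lambda^{J+1}=o(\sigma)$, and hence $\|e^*\|=1+o(\sigma)$. Let
$$
u:=\sum_{\sqrt M\le m\le M}u_m\,\pi^{-1/2}\cos(m\cdot),\qquad u_m\sim\mathcal N(0,\tau w_m)\text{ independent}.
$$
The assumptions give $\tau\lesssim M^{-2s-1}\lesssim\sigma^2$ and $\lambda^2\tau M=o(\sigma^2)$. Therefore $\|u\|^2$, $\lambda\|u\|$, $\la u,g_\ell\ra$ and $\la\Co_\delta u,e^*\ra$ are all $\oP(\sigma)$. By Chebyshev's inequality,
$$
\|u\|_1=\oP(1),\qquad|u|_s^2=\tau\sum m^{2s}w_m+\oP(1),\qquad\|\So_\delta u\|=\varrho(1+\oP(1)).
$$
Since $|g_\ell+u|_s^2=|f_\kappa^{1/2}|_s^2+|u|_s^2+\oP(1)$, the density $f_0:=(g_\ell+u)^2/\|g_\ell+u\|^2$ belongs to $\F_s$ with probability tending to one.

Let $f^+$ be the density (\ref{model}) with this base, skewness $\lambda$ and centre $-\delta$. Let $f^-(x):=f^+(-x)$, and let $f^\circ\propto(e^*+\Co_\delta u)^2$. With probability tending to one, $f^\circ$ is a symmetric member of $\G$. In $L^2$,
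$$
(f^\pm)^{1/2}=e^*+\Co_\delta u\pm\So_\delta u+\oP(\sigma),\qquad(f^\circ)^{1/2}=e^*+\Co_\delta u+\oP(\sigma).
$$
The function $\So_\delta u$ has no frequency below $\sqrt M$. Its inner product with any function bounded in $H^{s-1}$ is therefore $\oP(\varrho)$. Lemma~\ref{expand}(a) with $\nu=0$ then gives $d(f^\pm)=\varrho(1+\oP(1))$.

Pass to (\ref{wn}), drop the $\oP(\sigma)$ terms and average over $u$. Only the frequencies $\sqrt M\le m\le M$ matter, and they are independent. Let $y_m$ and $z_m$ be the observed cosine and sine coefficients after subtracting $e^*$. Under all three mixtures, $y_m\sim\mathcal N(0,\sigma_m^2)$ with $\sigma_m^2:=\sigma^2+\tau w_m\cos^2(m\delta)$. Given $y_m$, the variable $z_m$ is $\mathcal N(0,\sigma^2)$ under the null mixture. Under the two alternative mixtures, it is normal with mean and variance
$$
\mp\,\tau w_m\cos(m\delta)\sin(m\delta)\,y_m/\sigma_m^2,\qquad\sigma^2\{1+\tau w_m\sin^2(m\delta)/\sigma_m^2\}.
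$$
The sum of the squared relative changes of variance is $\lesssim\tau^2\delta^4M^5/\sigma^4\lesssim(M\delta)^2\to0$. These changes are thus negligible in total variation.

The squared norm of the conditional mean, divided by $\sigma^2$, is a weighted sum of independent $\chi_1^2$ variables. The weights are $O(1/M)$, and their sum $H_0^2$ is bounded and at most $H^2+o(1)$. The norm is therefore $\sigma(H_0+\oP(1))$. At a further cost $o(1)$ in total variation, rescale the mean to have norm exactly $\sigma H_0$. The likelihood ratio of the equal mixture of the two alternatives is then $\exp(-H_0^2/2)\cosh(H_0\zeta)$, where $\zeta$ is standard normal under the null. By the Neyman--Pearson lemma, the average power is at most $\Psi(H)+o(1)$. Some realization of $f^+$ or $f^-$ has all the required properties.
\end{proof}

\noindent\emph{Necessity of $\Lambda_n=o(n^{-3/(4s+2)})$ in Theorem~\ref{th1}.} Suppose that $\lambda:=c_1n^{-3/(4s+2)}\le\Lambda_n$ along a subsequence, for some $c_1>0$. Take $\tau:=\sigma^2$ and $M:=c_2n^{1/(2s+1)}$ with $c_2>0$ small. Then $\lambda M^{3/2}\asymp1$, and Lemma~\ref{lower} applies with $\varrho\asymp\sigma$. Since $w_m^2/(1+w_m)\le w_m/2$, we have $H\le\varrho/(\sqrt2\sigma)$. The power against $f_n$ thus falls short of $\Psi(d(f_n)/\sigma)$ by an amount bounded away from zero.

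\medskip
\noindent\emph{Necessity of $\Lambda_n=o(n^{-1/6})$ in Theorem~\ref{th1}.} Suppose that $\Lambda_n\ge t_0n^{-1/6}$ along a subsequence, for some $t_0>0$. Let $\ell$ be $\frac\kappa2\cos+n^{-1/3}\cos(2\cdot)$ plus the constant for which $\|\exp\ell\|=1$. For $t\in\{t_0/2,t_0\}$, take $\lambda:=tn^{-1/6}$, $\delta:=\arcsin(\lambda/\kappa)$, centre $-\delta$ and base $f_0\propto g_\ell^2$. This base converges smoothly to $f_\kappa$, so it eventually lies in $\F_s$. Uniformly on the circle,
$$
\So_\delta\ell+\tfrac12{\rm artanh}(\lambda\sin)=n^{-1/2}Q_t+o(n^{-1/2}),\qquad Q_t:=\frac{t^3}6\sin^3-\frac{2t}\kappa\sin(2\cdot).
$$
As $Q_t$ is odd, (\ref{ident}) shows that the skewed density has square root $\exp\ell+2\sigma Q_tf_\kappa^{1/2}+o(\sigma)$. A further rotation of order $\sigma$ turns this into
$$
\exp\ell+\sigma v_t+o(\sigma),
$$
where $v_t$ is the component of $2Q_tf_\kappa^{1/2}$ orthogonal to $(f_\kappa^{1/2})'\propto\sin(\cdot)f_\kappa^{1/2}$. By Lemma~\ref{expand}(a), the distance $d$ of this density to symmetry is $\sigma\|v_t\|+o(\sigma)$. The functions $v_{t_0/2}$ and $v_{t_0}$ are linearly independent, because $\sin$, $\sin(2\cdot)$ and $\sin^3$ are.

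Suppose that uniformly optimal tests exist. Use the null density $\exp(2\ell)$, pass to (\ref{wn}), and reduce by sufficiency to a Gaussian vector $\zeta$ with identity covariance in the fixed plane spanned by the two $v_t$. Take a weak-$*$ limit of the resulting tests. It has level $\alpha$ at mean zero, and power at least $\Psi(\|v_t\|)$ at the means $\pm v_t$ for both values of $t$. By uniqueness in the Neyman--Pearson lemma, it equals the indicator of $\{|\la\zeta,v_t\ra|>z_{\alpha/2}\|v_t\|\}$ almost everywhere, for both values of $t$. This contradicts linear independence, and completes the proof of Theorem~\ref{th1}.\hfill$\square$

\medskip
\noindent\emph{Upper bound on the power in Theorem~\ref{th2}(ii).} Let $\rho\asymp\rho^*$ and fix a small $\varepsilon>0$. In Lemma~\ref{lower}, take $\lambda:=\Lambda$, $M:=(1-\varepsilon)M_n$ and $\kappa:=(1+\varepsilon')\kappa_0$, and choose $\tau$ so that $\varrho=(1+\varepsilon')\rho$. By (\ref{sums}) and (\ref{AM2}),
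$$
\tau\sum m^{2s}w_m\to(1+\varepsilon')^4(1-\varepsilon)^{2s-2}R^2,
$$
which is less than $R_\kappa^2$ for $\varepsilon'\in(0,\varepsilon)$ small enough. Moreover,
$$
H\le\frac{\tau\delta\Omega_M}{\sigma^2}\sim\frac{(1-\vartheta)\varrho^2}{\sigma^2\delta\Omega_M}\sim(1+\varepsilon')^3(1-\varepsilon)^{-3/2}A_n .
$$
The right side is bounded, which gives $\tau\delta M^{3/2}\lesssim\sigma^2$. The remaining hypotheses of the lemma follow from the conditions on $\Lambda_n$. Letting $\varepsilon\to0$ yields $\beta_n\le\Psi(A_n)+o(1)$.

\medskip
\noindent\emph{Second claim of Theorem~\ref{th2}(i).} Let $\rho=o(\rho^*)$. Suppose first that $\Lambda n^{3/(4s+2)}$ is bounded, so that $\rho=o(\sigma)$. Fix a base $f_0\in\F_s$ that is not von Mises; then $\pp(f_0^{1/2})\ne0$. By Lemma~\ref{expand}, $d(f^1_{0,\lambda})\ge\rho$ for $\lambda=C\rho$ with $C$ large. Eventually $\lambda\le\Lambda$. The $\chi^2$ divergence between samples from $f^1_{0,\lambda}$ and from $f_0$ is at most $(1+\lambda^2)^n-1\to0$. Hence $\beta_n\to\alpha$.

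Suppose next that $\Lambda n^{3/(4s+2)}\to\infty$. Put $\Lambda':=\Lambda\wedge t_nn^{-2/(4s+1)}$, where $t_n\to0$ so slowly that $\Lambda'$ satisfies the conditions of (ii) and $\rho=o(\rho_n^*(\Lambda'))$. By (ii), $\alpha\le\beta_n(\Lambda,\rho)\le\beta_n(\Lambda',\rho)\to\alpha$. This completes the proof of Theorem~\ref{th2}.\hfill$\square$

\medskip
Finally, let $s>2$. The Gaussian trigonometric polynomial $u$ in Lemma~\ref{lower} satisfies $\|u''\|_\infty=\OP(M^{2-s}\sqrt{\log M})=\oP(1)$. All bases used in this appendix can thus be taken arbitrarily close to $f_\kappa$ in $\mathcal C^2$. Being even, they are then unimodal. This justifies the remark on unimodality in Section~\ref{sec5}.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Abe, T. and Pewsey, A. (2011). Sine-skewed circular distributions. \emph{Statist. Papers} 52, 683--707.
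\item Ameijeiras-Alonso, J., Ley, C., Pewsey, A. and Verdebout, T. (2021). On optimal tests for circular reflective symmetry about an unknown central direction. \emph{Statist. Papers} 62, 1651--1674. arXiv:1707.09272.
\item Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. \emph{Math. Comp.} 28, 239--251.
\item Anastasiou, A., Ley, C. and Loizidou, S. (2025). Construction of optimal tests for symmetry on the torus and their quantitative error bounds. arXiv:2510.06055.
\item Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\item Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.
\item Collier, O. (2012). Minimax hypothesis testing for curve registration. \emph{Electron. J. Stat.} 6. arXiv:1109.1244.
\item Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Ann. Statist.} 34, 169--201.
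\item Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.} 3, 1189--1242.
\item Hallin, M. and Ley, C. (2014). Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. \emph{Bernoulli} 20, 1432--1453.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Lee, A. (2024). Locally regular and efficient tests in non-regular semiparametric models. arXiv:2403.05999.
\item Ley, C. and Loizidou, S. (2026). Arctan-skewing: a new skewing scheme on the hypertorus. arXiv:2610.13310.
\item Ley, C. and Verdebout, T. (2014). Simple optimal tests for circular reflective symmetry about a specified median direction. \emph{Statist. Sinica} 24, 1319--1339. Preprint version: arXiv:1303.6584.
\item Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399--2430.
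\item Pewsey, A. (2002). Testing circular symmetry. \emph{Canad. J. Statist.} 30, 591--600.
\item Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.
\item Schutte, E., Loizidou, S. and Laheurte, V. (2026). On the singularity of the Fisher information matrix in the sine-skewed family on the $d$-dimensional torus. arXiv:2603.04369.
\item Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.
\item Umbach, D. and Jammalamadaka, S. R. (2009). Building asymmetry into circular distributions. \emph{Statist. Probab. Lett.} 79, 659--663.
\end{list}

\end{document}
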